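# Sharp Minimax Thresholds for Locating Zero-Value Sub-Regions in a Functional Linear Model

Claude

*Autonomous unpublished manuscript*

*Abstract:* An estimate of the null region of a coefficient function $\beta$ should contain that region and exclude every point at which $|\beta|\ge\rho$. We find the smallest $\rho$ for which this is possible uniformly, including its asymptotic constant. The setting is a functional linear model with Gaussian errors, a bound on the $r$th derivative of $\beta$ with $r\ge2$, and at most $J$ null intervals. The predictor has bounded kurtosis and a spectrum that decays like $|\omega|^{-2a}$. For bounded $J$, the constant is set by the interior of the null region when $r>2a+1$, and by its endpoints when $r<2a+1$. The result rests on a theorem about $k$ independent normal observations whose null set belongs to a given family. For every family with at most $\exp(k^{o(1)})$ members, we express the first-order signal threshold through a scale-dependent star number. For intervals the threshold is $2\sqrt{\log k}$, strictly between those for detection and for exact recovery. A sequential testing algorithm attains the bounds when the model constants are known.

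*Key words and phrases:* Exact constant, functional linear regression, interval-wise error control, minimax lower bound, null region, star number.

## 1. Introduction

Consider the functional linear model
$$Y_i=\langle X_i,\beta\rangle+e_i,\qquad \langle X_i,\beta\rangle=\int_0^1X_i(t)\beta(t)\,dt,\qquad i=1,\dots,n.\tag{1.1}$$
The $X_i$ are independent copies of $X$, and the $e_i$ are independent $N(0,\sigma^2)$ errors, independent of the predictors. The null region $\mathcal T(\beta)$ is the union of the closed intervals of positive length on which $\beta$ vanishes. Isolated zeros are not part of it.

Zhou, Wang and Wang (2013) estimated the null region by a Dantzig selector followed by a group SCAD refinement. Part (iii) of their Theorem 1 implies that, with probability tending to one, the initial estimate satisfies
$$T\subseteq\hat{\mathcal T}\subseteq\{t:|\beta(t)|<\rho\},\tag{1.2}$$
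where $T=\mathcal T(\beta)$, $\rho=k_{0,n}^{-r+2}$, $k_{0,n}$ is the number of knot intervals, and $r$ is the smoothness of $\beta$. We call $\rho$ the *resolution*, and ask how small it can be made by any method.

Other approaches to null regions include those of James, Wang and Zhu (2009) and, for a truncated domain, Hall and Hooker (2016). Lin, Cao, Wang and Wang (2017) proved consistent identification with a functional SCAD penalty. Huang and Wang (2022) obtained a convergence rate for the length of the estimated region. Exact minimax constants are known for quadratic risk in (1.1) (Meister (2011)). In direct nonparametric models they are known for sup-norm estimation (Korostelev (1993); Donoho (1994)) and testing (Lepski and Tsybakov (2000); Dümbgen and Spokoiny (2001)). We know of no sharp result for (1.2).

The problem is already nonstandard for $k$ independent normal observations with unit variance. Detecting one large mean requires strength $\sqrt{2\log k}$. Recovering an arbitrary support requires $2\sqrt{2\log k}$ (Butucea, Ndaoud, Stepanova and Tsybakov (2018); Gao and Stoev (2020)). Addario-Berry, Broutin, Devroye and Lugosi (2010) and Krishnamurthy (2015) studied signals with a given structure. In (1.2), the structure is on the null set, and the remaining means are unrestricted. When the null set is an interval, the left inclusion corresponds to the interval-wise error control of Pini and Vantini (2016).

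We show that the threshold for an interval is $2\sqrt{\log k}$. More generally, we determine it for unions of $J$ members of any family of at most $\exp(k^{o(1)})$ sets. We then transfer the result to (1.1), for predictors with bounded kurtosis and a power-law spectrum, and obtain the optimal resolution with its constant.

Three earlier ideas are used. The combinatorial quantity in the threshold is a one-sided, scale-dependent form of the star number of Hanneke and Yang (2015). Our rule for ordering tests resembles the maximum-degree algorithm of Kleitman and Winston (1982) and the elimination strategies of Helmbold, Littlestone and Long (2000). The analytic constant comes from optimal recovery, as in Donoho (1994).

Section 2 states the results, Section 3 gives the algorithm, and Section 4 contains the proofs.

## 2. Limits of Null Region Identification

### 2.1. Conditions

Write $Q(g)=E\langle X,g\rangle^2$ and $\mathcal Fg(\omega)=\int g(t)e^{-i\omega t}dt$. The letter $C$ denotes a constant that may change from line to line.

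**C1.** For an integer $r\ge2$ and some $L>0$, $\beta$ belongs to the class $\mathcal H$ of functions on $[0,1]$ whose $(r-1)$th derivative is $L$-Lipschitz.

**C2.** For all $g\in L^2[0,1]$, $Q(g)\le C\|g\|_2^2$ and $E\langle X,g\rangle^4\le CQ(g)^2$.

**C3.** There are $a\ge0$, $c>0$, and a positive function $f$ with
$$f(\omega)\le C|\omega|^{-2a},\qquad 1/f(\omega)\le C(1+|\omega|^{2a}),\qquad \lim_{|\omega|\to\infty}|\omega|^{2a}f(\omega)=c,$$
such that, for all $\psi\in C_c^\infty(0,1)$ and $g\in L^2[0,1]$,
$$Q(\psi)\le\frac1{2\pi}\int|\mathcal F\psi|^2f,\qquad \langle\psi,g\rangle^2\le \frac{Q(g)}{2\pi}\int\frac{|\mathcal F\psi|^2}{f}.$$

For a centered stationary process whose covariance function has Fourier transform $f$, the last two inequalities follow from Parseval's identity and the Cauchy–Schwarz inequality. Thus Gaussian Matérn and Ornstein–Uhlenbeck predictors satisfy C2 and C3. So does Brownian motion, with $f(\omega)=\omega^{-2}$. White noise is also allowed, with $a=0$ and $\langle X,g\rangle$ read as a Wiener integral.

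The second-stage proofs of Zhou, Wang and Wang (2013) keep the eigenvalues of $(k/n)Z^TZ$ away from zero, where $Z$ is the design matrix of $k$ B-splines. That scaling corresponds to $a=0$. If $E\|X\|_2^2<\infty$ and the knots are evenly spaced, the matrix has bounded expected trace, so its smallest eigenvalue is $O_p(1/k)$. This is why we allow $a>0$.

Put $|g|_b^2=(2\pi)^{-1}\int|\mathcal Fg|^2|\omega|^{2b}d\omega$, $q=\lceil a\rceil$, and $\mathcal D=\{\varphi^{(q)}:\varphi\in C_c^\infty(\mathbb R)\}$. Define
$$\Lambda=\sup\{\psi(0):\psi\in\mathcal D,\ \|\psi^{(r)}\|_\infty\le1,\ |\psi|_{-a}\le1\}.\tag{2.1}$$
This constant depends only on $r$ and $a$, and is finite by Lemma 3. Finally, let
$$N=n^{1/(2r+2a+1)},\qquad\gamma=\frac{2r}{2r+2a+1},\qquad\kappa=2^{(2a+1)/(2r)},$$
$$\rho_n(\mu)=\Lambda L^{1-\gamma}\Big(\frac{\sigma\mu}{\sqrt{cn}}\Big)^{\gamma}.$$
Estimators may be randomized throughout.

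### 2.2. Unions of intervals

Let $\mathcal H_J$ consist of those $\beta\in\mathcal H$ whose null region is a union of at most $J$ closed intervals of positive length.

**Theorem 1.** *Assume C1–C3. Let $J=J_n\ge1$, $J^*=\min(J,N)$, and*
$$\mu_n=\max\Big\{2\sqrt{\log(NJ^*)},\ \ \kappa\big(\sqrt{2\log N}+\sqrt{2\log J^*}\big)\Big\}.\tag{2.2}$$
*Fix $\epsilon\in(0,1)$ and take $T=\mathcal T(\beta)$ in (1.2).*

*(i) If $\rho=(1+\epsilon)\rho_n(\mu_n)$, some estimator satisfies*
$$\inf_{\beta\in\mathcal H_J}P_\beta\{(1.2)\text{ holds}\}\to1.$$

*(ii) If $\rho=(1-\epsilon)\rho_n(\mu_n)$, then*
$$\sup_{\hat{\mathcal T}}\inf_{\beta\in\mathcal H_J}P_\beta\{(1.2)\text{ holds}\}\to0.$$

The optimal resolution thus has order $(\log n/n)^{r/(2r+2a+1)}$. Part (ii) applies in particular to the zero set of any penalized estimator of $\beta$. It is a worst-case statement, and does not rule out better behavior at a fixed $\beta$. The estimator in Part (i) uses $r,L,a,c,\sigma,J$, and $\epsilon$, but needs no further knowledge of the covariance.

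The first term of (2.2) comes from the interior of the null region, and the second from its endpoints. For bounded $J$,
$$\mu_n\sim\max(\sqrt2,\kappa)\sqrt{2\log N},$$
so the dominant term changes at $r=2a+1$. For Brownian predictors this is $r=3$. Comparison with $J\ge N$ shows that an estimator valid for any number of null intervals needs asymptotically $\min(2\kappa^2,4)>2$ times as many observations to reach the same resolution.

### 2.3. General families of null regions

A spline regression with $k$ coefficients and an orthogonal design reduces, after standardization, to the working model
$$y\sim N(\theta,I_k).\tag{2.3}$$
Let $\mathcal A$ be a family of subsets of $\{1,\dots,k\}$ with at least one nonempty member. Call $A$ *admissible* if it is empty or a union of at most $J$ members of $\mathcal A$. For $\mu>0$, the counterpart of (1.2) is
$$A\subseteq\hat A\subseteq\{j:\theta_j<\mu\}.\tag{2.4}$$
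Let $p(\mu)=\sup_{\hat A}\inf P_\theta\{(2.4)\text{ holds}\}$, where the infimum is over admissible $A$ and all $\theta$ with $\theta_j\le0$ on $A$. The two-sided problem is handled by intersecting the estimates computed from $y$ and $-y$.

An element of $A_i$ is *private* in a list $A_1,\dots,A_M$ if it belongs to no other set in the list. Let $s(m)$ be the greatest length of a list from $\mathcal A$ in which each set has at least $m$ private elements. Clearly $s(m)\le k/m$. Define $H=\log(ek|\mathcal A|)$ and
$$\mu_J(\mathcal A)=\max_{m\ge1:\ s(m)\ge1}\Big[\sqrt{2\log\{m\min(J,s(m))\}}+\sqrt{2\log s(m)}\Big].\tag{2.5}$$

**Theorem 2.** *Consider model (2.3), where $\mathcal A$ and $J\ge1$ may depend on $k$.*

*(i) For $\alpha\in(0,1)$, we have $p(\mu)\ge1-\alpha(1+\log_2k)$ whenever*
$$\mu\ge\min\Big\{\mu_J(\mathcal A)+2\sqrt{2\log(32H/\alpha)},\ \ 2\sqrt{\log(32kJH/\alpha^2)}\Big\}.$$

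*(ii) If $0<\mu\le\mu_J(\mathcal A)-\epsilon\sqrt{\log k}$ for a fixed $\epsilon>0$, then $\limsup_{k\to\infty}p(\mu)\le1/2$.*

Taking $\alpha=(\log k)^{-2}$ shows that, when $H=k^{o(1)}$, the threshold is $\mu_J(\mathcal A)+o(\sqrt{\log k})$. Table 1 gives examples.

Table 1. First-order thresholds in model (2.3), with $J\le k$.

| Family | Number of sets | $s(m)$ | Threshold |
|---|---|---|---|
| Initial segments | $1$ | $1$ | $\sqrt{2\log k}$ |
| Intervals of length at least $k^{1-u}$, $0\le u\le\frac12$ | $1$ | $\asymp\min(k/m,k^u)$ | $(\sqrt u+\sqrt{1-u})\sqrt{2\log k}$ |
| All intervals | $J$ | $\lfloor k/m\rfloor$ | $2\sqrt{\log(kJ)}$ |
| Singletons | $J$ | $k\,1\{m=1\}$ | $\sqrt{2\log k}+\sqrt{2\log J}$ |

To see informally why one interval leads to $2\sqrt{\log k}$, form $\sqrt k$ blocks of length $\sqrt k$ and hide one signal in each of half of them. Any other block could be the null interval, and its largest observation is near $\sqrt{\log k}$. The weakest signal is observed near $\mu-\sqrt{\log k}$.

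A fixed cutoff common to all coordinates needs $\mu\ge(2-o(1))\sqrt{2\log k}$, as the cases $\theta\equiv0$ and $\theta\equiv\mu$ show. Since $\mu$ scales as $\sqrt n$, it needs twice the optimal sample size for one interval.

If $\mathcal A$ has Vapnik–Chervonenkis dimension at most $d$, with $2\le d\le k$, then $|\mathcal A|\le(k+1)^d$ by Sauer (1972). Part (i) with $J=1$ shows that strength $(2+o(1))\sqrt{\log(kd)}$ suffices for every such family. Unions of $\lfloor d/2\rfloor$ intervals show that this cannot be improved.

The formula (2.5) also governs model (1.1) if a small margin removes the endpoint effect. Divide $[0,1]$ into equal closed intervals $I_1,\dots,I_k$. Let $\mathcal G$ be the set of pairs $(\beta,T)$ such that $T=\bigcup_{j\in A}I_j$ for an admissible $A$, and $\beta\in\mathcal H$ vanishes within distance $1/(4k)$ of $T$.

**Theorem 3.** *Assume C1–C3. Let $k$, $\mathcal A$, and $J$ depend on $n$, with $k\le N/\log n$, $\log k\sim\log N$, $H=k^{o(1)}$, and $\liminf\mu_J(\mathcal A)/\sqrt{\log k}>0$. Fix $\epsilon\in(0,1)$.*

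*(i) If $\rho=(1+\epsilon)\rho_n(\mu_J(\mathcal A))$, some estimator satisfies $\inf_{\mathcal G}P_\beta\{(1.2)\text{ holds}\}\to1$.*

*(ii) If $\rho=(1-\epsilon)\rho_n(\mu_J(\mathcal A))$, then $\limsup_n\sup_{\hat{\mathcal T}}\inf_{\mathcal G}P_\beta\{(1.2)\text{ holds}\}\le1/2$.*

## 3. Algorithm for the Testing Stage

The algorithm reads the coordinates of $y$ one at a time and does not use $\mu$. A member of $\mathcal A$ is *live* if none of its elements has been rejected. In phase $m$, a live set is *active* if it has at least $m$ untested elements.

**Critical Values.**

CV.1 Let $m_0$ be the largest power of two not exceeding $\max_{A\in\mathcal A}|A|$.

CV.2 For $m=m_0,m_0/2,\dots,1$, put
$$s_m=s(\lceil m/2\rceil),\qquad u_m=\min(2mJ,\,16ms_mH),\qquad\tau_m=\sqrt{2\log(u_m/\alpha)}.$$

**Sequential Tests.** Run the phases $m=m_0,m_0/2,\dots,1$ in this order.

ST.1 If no set is active, end the phase.

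ST.2 Choose an untested index $j$ that lies in the largest number of active sets, breaking ties by the smallest index.

ST.3 Reject $j$ if $y_j>\tau_m$, and accept it otherwise. Return to ST.1.

**Estimated Null Set.**

EN.1 Let $\hat A$ be the union of the sets that are live after the last phase.

After phase $1$, no live set has an untested element. Hence every element of $\hat A$ has been accepted.

## 4. Proofs

We write $\Phi$ for the standard normal distribution function, and use $1-\Phi(x)\le e^{-x^2/2}/2$ for $x\ge0$. Matrix inequalities are in the positive semidefinite order. The working model is treated first.

**Lemma 1.** *The following hold in phase $m$.*

*(a) Every set live at the start of the phase has fewer than $2m$ untested elements.*

*(b) Each test is preceded by at most $8s_mH-1$ rejections in the phase.*

*(c) The phase contains at most $16ms_mH$ tests.*

**Proof.** Part (a) follows from CV.1 and the stopping rule of the preceding phase.

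At a given step, let $\pi$ be the fraction of active sets that contain the chosen index. Draw $M=\lfloor1/(4\pi)\rfloor+1$ active sets independently and uniformly. Given one of them, each of its untested elements lies in another drawn set with probability at most $(M-1)\pi\le1/4$. By Markov's inequality, with probability at least $1/2$, at least half of these elements are private. Some outcome therefore contains at least $M/2$ sets with at least $m/2$ private elements each. Thus $s_m\ge M/2$, which gives
$$\pi>1/(8s_m).\tag{4.1}$$

The number of active sets never increases within a phase, and a rejection multiplies it by at most $1-1/(8s_m)$. If a test follows $R$ rejections, then $1\le|\mathcal A|e^{-R/(8s_m)}$. This gives (b).

Let $W$ be the sum, over active sets, of their numbers of untested elements. By (a) and (4.1), each test reduces $W$ by at least $W/(16ms_m)$. Initially $W\le k|\mathcal A|$, and $W\ge1$ before every test. This gives (c). □

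**Proof of Theorem 2, Part (i):** The index to be tested depends only on coordinates already read. Given the past, the new observation therefore has law $N(\theta_j,1)$.

Consider the tests of elements of $A$ up to and including the first rejection in $A$. Until that rejection, the at most $J$ sets that form $A$ are live. By Lemma 1(a) and (c), phase $m$ contains at most $u_m$ of these tests. Hence
$$P(A\not\subseteq\hat A)\le\sum_mu_m\{1-\Phi(\tau_m)\}\le\sum_m\alpha/2.$$

Next let $S=\{j:\theta_j\ge\mu\}$, and consider the tests of elements of $S$ up to and including the first acceptance in $S$. All but the last are rejections. By Lemma 1(b), phase $m$ contains at most $8s_mH$ of them. Hence
$$P(S\cap\hat A\ne\emptyset)\le\sum_m8s_mH\,\Phi(\tau_m-\mu)\le\sum_m\alpha/2,$$
provided that, in every phase,
$$\mu\ge\sqrt{2\log(u_m/\alpha)}+\sqrt{2\log(8s_mH/\alpha)}.\tag{4.2}$$
There are at most $1+\log_2k$ phases.

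With $m'=\lceil m/2\rceil$ we have $u_m\le32Hm'\min\{J,s(m')\}$. The right side of (4.2) is thus at most $\mu_J(\mathcal A)+2\sqrt{2\log(32H/\alpha)}$. It is also at most $2\sqrt{\log(32kJH/\alpha^2)}$, because $u_m\le2mJ$, $s_m\le2k/m$, and $\sqrt{2x}+\sqrt{2z}\le2\sqrt{x+z}$. □

**Lemma 2.** *Suppose that $A_1,\dots,A_M\in\mathcal A$ each have at least $m$ private elements. Put $J'=\min(J,M)$ and suppose that, for a fixed $\epsilon>0$,*
$$0<\mu\le\sqrt{2\log(mJ')}+\sqrt{2\log M}-\epsilon\sqrt{\log k}.$$
*For any estimator there are $\theta=\mu1_S$ and an admissible $A$ disjoint from $S$ for which (2.4) has probability at most $1/2+o(1)$. The bound is $o(1)$ if $\liminf\log M/\log k>0$. Both bounds are uniform over estimators.*

**Proof.** Choose a block $B_i$ of $m$ private elements in each $A_i$, and let $V=\bigcup_iB_i$. Put
$$\lambda=\sqrt{\log k},\quad w=\lambda^{1/2},\quad x=\sqrt{2\log(mJ')},\quad z=\sqrt{2\log M},\quad\tau=x-w.$$
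An observation from $N(\mu1_S,I_k)$ can be generated from one with a larger $\mu$ by scaling and adding noise. We may therefore increase $\mu$ during the proof.

First suppose that $z\ge\delta\lambda$ for a fixed $\delta\in(0,\epsilon]$. For large $k$ we may take $\mu=\tau+z-\delta\lambda/2$. Let $S$ contain each element of $V$ independently with probability $\pi=1/(\lambda m)$. Independently, select $J'$ blocks uniformly without replacement, and call their union $B$. Let $A$ be the union of the $A_i$ whose blocks are selected and miss $S$. Then $A$ is admissible and disjoint from $S$.

Put $\xi_j=\exp(\mu y_j-\mu^2/2)$. For $j\in V$, a change of measure in the $j$th coordinate gives
$$P(S\cap\hat A=\{j\})=\frac{\pi}{1-\pi}E\big[\xi_j1\{j\in\hat A,\ S\cap\hat A=\emptyset\}\big].$$
The probabilities on the left sum to at most one. Also, $B$ is independent of $(S,y,\hat A)$ and contains each $j\in V$ with probability $J'/M$. Therefore
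$$E\Big[1\{S\cap\hat A=\emptyset\}\sum_{j\in B\cap\hat A}\xi_j\Big]\le\frac{\lambda mJ'}M.\tag{4.3}$$

Each selected block, independently of the others, misses $S$ and contains an observation above $\tau$ with probability at least $(1-\lambda^{-1})\{1-\Phi(\tau)^m\}$. By convexity, the probability that none does so is at most
$$\{\lambda^{-1}+(1-\lambda^{-1})\Phi(\tau)^m\}^{J'}\le\lambda^{-1}+\Phi(\tau)^{mJ'}.$$
If one does and (2.4) holds, the variable in (4.3) is at least $\exp(\mu\tau-\mu^2/2)$. Markov's inequality now gives
$$P\{(2.4)\text{ holds}\}\le\frac1\lambda+\Phi(\tau)^{mJ'}+\lambda\exp\Big\{\frac{x^2-\tau^2}2+\frac{(\mu-\tau)^2-z^2}2\Big\}.$$
The second term tends to zero, since $w\to\infty$ and the maxima of $l$ standard normal variables, centered at $\sqrt{2\log l}$, form a tight sequence. For the third term, $mJ'\le k$ gives $x^2-\tau^2\le2xw=o(\lambda^2)$, while $(\mu-\tau)^2-z^2\le-3\delta^2\lambda^2/4$. The average success probability is thus $o(1)$.

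It remains to treat $z<\epsilon\lambda/4$. In this case $\mu\le\sqrt{2\log m}-\epsilon\lambda/2$. We use the standard truncated second-moment argument. Truncation at $y_j=\mu+w$ gives, under $\theta=0$,
$$E\Big|\frac1m\sum_{j\in B_1}\xi_j-1\Big|\le2\{1-\Phi(w)\}+\big(m^{-1}e^{\mu^2/2+\mu w}\big)^{1/2}\to0.$$
Hence the law under $\theta=0$ is at total variation distance $o(1)$ from the law with one signal placed uniformly in $B_1$. Under the first law, with $A=A_1$, success requires $B_1\subseteq\hat A$. Under the second, with $A=\emptyset$, it requires $B_1\not\subseteq\hat A$. The two success probabilities sum to at most $1+o(1)$. □

**Proof of Theorem 2, Part (ii):** Apply Lemma 2 with a maximizer $m$ of (2.5) and $M=s(m)$. □

The next three lemmas connect models (1.1) and (2.3). Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$.

**Lemma 3.** *We have $0<\Lambda<\infty$, and the following hold for each $\delta\in(0,1)$.*

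*(a) Some $\psi$ satisfying the constraints in (2.1) has $\psi(0)>(1-\delta)\Lambda$ and equals a polynomial of degree less than $r$ near zero.*

*(b) There are $K\in C_c^\infty(\mathbb R)$ and a compactly supported $v\in L^1$ with $|K|_a+\|v\|_1\le(1+\delta)\Lambda$ such that, whenever $g^{(r-1)}$ is locally Lipschitz,*
$$g(0)=\int Kg+\int vg^{(r)}.\tag{4.4}$$

**Proof.** Positivity is clear. Choose $K_0\in C_c^\infty(0,1)$ with $\int K_0P=P(0)$ for all polynomials $P$ of degree less than $r$. Taylor's formula gives (4.4) for $K_0$ and a bounded $v_0$ supported in $[0,1]$. Thus $\Lambda\le|K_0|_a+\|v_0\|_1<\infty$.

For (a), take $\varphi^{(q)}$ nearly extremal in (2.1). Replace $\varphi^{(q+r)}$ by
$$\{1-\chi(\cdot/\eta)\}\varphi^{(q+r)}+\zeta_\eta,$$
where $\zeta_\eta$ restores the vanishing of the moments of order less than $q+r$. The moments to be corrected are $O(\eta)$, so $\zeta_\eta$ can be a combination of fixed functions in $C_c^\infty(1,2)$ with coefficients $O(\eta)$. Integrating $q+r$ times gives $\varphi_\eta\in C_c^\infty(\mathbb R)$, supported in a fixed compact set, with $\varphi_\eta\to\varphi$ in $C^{q+r-1}$ as $\eta\to0$. Hence $\varphi_\eta^{(q)}\to\varphi^{(q)}$ both at zero and in $|\cdot|_{-a}$. The function $\varphi_\eta^{(q+r)}$ vanishes near zero and is bounded by $1+O(\eta)$. Dividing by $1+o(1)$ proves (a).

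For (b), define $\mathcal I\psi$ by $\mathcal F\mathcal I\psi=|\omega|^{-a}\mathcal F\psi$. Embed $\mathcal D$ in $C_0(\mathbb R)\times L^2(\mathbb R)$, with the maximum norm, by $\psi\mapsto(\psi^{(r)},\mathcal I\psi)$. The Hahn–Banach theorem gives a finite signed measure $\nu$ and $G\in L^2$ such that
$$\|\nu\|+\|G\|_2\le\Lambda,\qquad\psi(0)=\int\psi^{(r)}d\nu+\int G\,\mathcal I\psi\quad(\psi\in\mathcal D).$$
Put $u=\nu-v_0$ and $K_*=K_0-(-1)^ru^{(r)}$, in the sense of distributions. Then $\langle K_*,\psi\rangle=\int G\,\mathcal I\psi$ on $\mathcal D$. Writing $\psi=\varphi^{(q)}$ and taking Fourier transforms gives $\mathcal FK_*=|\omega|^{-a}\mathcal FG$ almost everywhere. Thus $|K_*|_a=\|G\|_2$, and so $|u|_{r+a}<\infty$.

Since $u$ is a finite measure, it follows that $u$ is a function in $L^1\cap W^{r+a,2}$. By smooth truncation and mollification, choose $u_1\in C_c^\infty(\mathbb R)$ close to $u$ in both norms. Then $K=K_0-(-1)^ru_1^{(r)}$ and $v=v_0+u_1$ satisfy (4.4) and the norm bound. □

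For a bandwidth $h$, write $g_t=g\{(\cdot-t)/h\}$. A *$D$-progression* is a finite sequence with $t_{j+1}-t_j=Dh$. Rescaled functions in the next two lemmas are assumed to have compact support in $(0,1)$.

**Lemma 4.** *Fix nonzero $\psi\in\mathcal D$ and $K\in C_c^\infty(\mathbb R)$, and $\delta>0$. There are $D_0,h_0>0$ such that, for $h\le h_0$, every $D$-progression with $D\ge D_0$, every real vector $x$, and every $g\in L^2[0,1]$,*
$$Q\Big(\sum_jx_j\psi_{t_j}\Big)\le(1+\delta)\,c\,h^{2a+1}|\psi|_{-a}^2\|x\|^2,$$
$$\Big\langle h^{-1}\sum_jx_jK_{t_j},\,g\Big\rangle^2\le(1+\delta)\,c^{-1}h^{-2a-1}|K|_a^2\|x\|^2Q(g).$$

**Proof.** The function $P(u)=\sum_jx_je^{-ijDu}$ has period $2\pi/D$ and mean square $\|x\|^2$. Thus, for any $G\ge0$,
$$\int|P|^2G\le\|x\|^2\sup_u\frac{2\pi}D\sum_{l\in\mathbb Z}G(u+2\pi l/D).\tag{4.5}$$
By C3, the first quantity in the lemma is at most $(2\pi)^{-1}h^{2a+1}\int|P|^2G_h$, where $G_h(u)=|\mathcal F\psi(u)|^2h^{-2a}f(u/h)$. The function $G_0(u)=|\mathcal F\psi(u)|^2|u|^{-2a}$ extends continuously to zero and decreases rapidly. For each $\eta>0$, C3 gives a $W$ such that
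$$G_h\le(c+\eta)G_0+C1_{[-hW,hW]}.$$
The Riemann sums of $G_0$ in (4.5) converge uniformly to $2\pi|\psi|_{-a}^2$ as $D\to\infty$. The indicator contributes at most $C(2hW+2\pi/D)$. Choosing $\eta$, and then $D_0$ and $h_0$, proves the first bound.

The second follows in the same way from $G_h(u)=|\mathcal FK(u)|^2h^{2a}/f(u/h)$ and $G_0(u)=|\mathcal FK(u)|^2|u|^{2a}$, with $c^{-1}$ in place of $c$. □

Let $Q_n(g)=n^{-1}\sum_i\langle X_i,g\rangle^2$. By C3, $Q(g)>0$ for $g\ne0$. On a nonrandom space $V$ of dimension $d$, take a $Q$-orthonormal basis. By C2, the matrix of $Q_n-Q$ in this basis has expected squared Frobenius norm at most $Cd^2/n$. Therefore
$$\sup_{g\in V\setminus\{0\}}|Q_n(g)/Q(g)-1|=o_p(1)\qquad\text{if }d=o(\sqrt n).\tag{4.6}$$

**Lemma 5.** *Let $h\asymp(\log n/n)^{1/(2r+2a+1)}$, and let $K$, $\delta$, and $(t_j)$ be as in Lemma 4. There are randomized statistics $U_j$ with the following property. With probability tending to one uniformly over $\mathcal H$, their conditional law given the predictors is that of independent normal variables with standard deviation*
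$$\sigma_h=(1+\delta)\sigma|K|_a(cn)^{-1/2}h^{-a-1/2}$$
*and means $h^{-1}\langle K_{t_j},\beta\rangle+o(h^r)$. The remainder is uniform in $j$ and $\beta$.*

**Proof.** Let $V$ be the space of splines of order $r$ on $\lceil n^{1/3}\rceil$ equal intervals, and let $\tilde\beta$ be the least squares estimator in $V$. By (4.6), we may assume that $Q\le(1+\delta)Q_n$ on $V$. The conditional variance of $\langle G,\tilde\beta\rangle$ is
$$\frac{\sigma^2}n\sup_{g\in V\setminus\{0\}}\frac{\langle G,g\rangle^2}{Q_n(g)}.$$
By Lemma 4, the conditionally normal vector $(h^{-1}\langle K_{t_j},\tilde\beta\rangle)_j$ has covariance $\Sigma\le\sigma_h^2I$. The matrix $\Sigma$ can be computed from the predictors. Obtain $U$ by adding conditionally independent $N(0,\sigma_h^2I-\Sigma)$ noise.

The conditional mean of $\tilde\beta$ is the $Q_n$-orthogonal projection $\Pi\beta$ of $\beta$ on $V$. There is a $\beta^*\in V$ with $\|\beta-\beta^*\|_\infty\le Cn^{-r/3}$, where $C$ depends only on $r$ and $L$ (de Boor (2001, Chapter XII)). We have
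$$Q(\Pi\beta-\beta^*)\le(1+\delta)Q_n(\beta-\beta^*),\qquad EQ_n(\beta-\beta^*)\le Cn^{-2r/3}=o(n^{-1}).$$
Thus $Q(\Pi\beta-\beta^*)\le1/n$ with probability tending to one uniformly. Lemma 4 then gives
$$|h^{-1}\langle K_{t_j},\Pi\beta-\beta\rangle|\le Cn^{-1/2}h^{-a-1/2}+Cn^{-r/3}=o(h^r).\qquad\square$$

In the remaining proofs, $\mu\asymp\sqrt{\log n}$ is a sequence to be specified and $\bar\rho=\rho_n(\mu)$. Define $h$ by the first equation below, and put $h'=2^{-1/r}h$ and $\mu'=\mu/\kappa$. Then
$$Lh^{r+a+1/2}=\frac{\sigma\mu}{\sqrt{cn}},\qquad2L(h')^{r+a+1/2}=\frac{\sigma\mu'}{\sqrt{cn}},\qquad\bar\rho=\Lambda Lh^r=2\Lambda L(h')^r.\tag{4.7}$$

**Proof of Theorem 1, Part (i):** Fix $\delta\in(0,1/4)$ and let $\mu=(1+\delta)\mu_n$. Take $K$ and $v$ from Lemma 3(b), both supported in $(-R,R)$.

*The grid.* Divide $[0,1]$ into equal closed cells of length $\ell\asymp h$, with $L\ell^r\le\delta\bar\rho$. Divide each cell into $b$ equal parts and use their midpoints as grid points. For a large fixed $b$, the supremum norm on a cell of any polynomial of degree less than $r$ is at most $1+\delta$ times its largest absolute value at the grid points of that cell. Taylor's formula gives
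$$\sup_{\text{cell}}|\beta|\le(1+\delta)\max_{\text{grid points of the cell}}|\beta|+3\delta\bar\rho.\tag{4.8}$$
All derivatives of $\beta$ of order less than $r$ vanish on $\mathcal T(\beta)$. Hence $|\beta|\le\delta\bar\rho$ on every cell that meets $\mathcal T(\beta)$.

Call a grid point *strong* if $|\beta(t)|\ge(1+6\delta)\bar\rho$. We construct a rule that, with probability tending to one uniformly, retains no strong point and retains all grid points in cells that meet $\mathcal T(\beta)$.

*The ends of the domain.* Only boundedly many grid points lie within $Rh$ of $0$ or $1$. At each, apply Lemma 5 to $K_0$ from the proof of Lemma 3, or to its reflection, with bandwidth $\eta h$. For a small fixed $\eta$, the bias is eventually at most $\bar\rho/8$, and the standard deviation is $o(\bar\rho)$. Retain the point if the estimate has absolute value at most $\bar\rho/2$. This meets both requirements at these points.

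Split the other grid points into a bounded number of progressions with step at least $D_0h$, each having $k'\asymp1/h$ points. For large $n$ we have $k'\le N$, and $\log k'\sim\log N$. Lemma 5 provides statistics $U_t$ and $U_t'$ on each progression, with bandwidths $h$ and $h'$. Condition on predictors for which its conclusions hold, with remainders at most $\delta\bar\rho$. By (4.4), the smoothing biases are at most $\|v\|_1Lh^r$ and $\|v\|_1L(h')^r$. By (4.7),
$$\mu\sigma_h+\|v\|_1Lh^r=\mu'\sigma_{h'}+2\|v\|_1L(h')^r\le(1+\delta)^2\bar\rho.\tag{4.9}$$
All runs of the algorithm below use $\alpha=(\log n)^{-2}$.

*Interior tests.* Put
$$y_t^\pm=(\pm U_t-\delta\bar\rho)/\sigma_h.$$
Both means are nonpositive if $\beta$ vanishes on $[t-Rh,t+Rh]$. By (4.9), one of them is at least $\mu$ if $t$ is strong. Run the algorithm on $y^+$ and $y^-$, with the family of discrete intervals and the given $J$, and retain the intersection of the two outputs.

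For this family, $H=O(\log n)$ and (2.5) is at most $2\sqrt{\log(NJ^*)}$, so Theorem 2(i) applies. The points $t$ for which $[t-Rh,t+Rh]$ lies in a null interval form at most $J$ discrete intervals. With probability tending to one they are all retained, and no strong point is.

*Endpoint tests.* Put
$$\tilde y_t^\pm=\{\pm U_t'-\|v\|_1L(h')^r-2\delta\bar\rho\}/\sigma_{h'}.$$
Both means are nonpositive if $|\beta(t)|\le\delta\bar\rho$. By (4.9), one of them is at least $\mu'$ if $t$ is strong. The points that still have to be retained lie within $Rh+\ell$ of an endpoint of a null interval. There are at most $C_1J$ of them, for an integer $C_1$ that does not depend on $n$ or $\beta$.

Run the algorithm on $\tilde y^+$ and $\tilde y^-$, with the family of singletons and with $C_1J$ in place of $J$. Retain the intersection of these two outputs as well. Here (2.5) is at most $\sqrt{2\log N}+\sqrt{2\log J^*}+O(1)$, so Theorem 2(i) applies at strength $\mu'$.

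The total number of runs is bounded, so a union bound shows that the rule has both required properties. Let $\hat{\mathcal T}$ be the union of the cells all of whose grid points are retained. By (4.8), with probability tending to one uniformly over $\mathcal H_J$,
$$\mathcal T(\beta)\subseteq\hat{\mathcal T}\subseteq\{|\beta|<(1+16\delta)\bar\rho\}.$$
Since $\bar\rho=(1+\delta)^\gamma\rho_n(\mu_n)$, a small $\delta$ gives the assertion. □

**Proof of Theorem 3, Part (i):** Use the same construction with $\mu=(1+\delta)\mu_J(\mathcal A)$. Since $kh\to0$, the cells can be chosen to refine $I_1,\dots,I_k$, and eventually $Rh<1/(4k)$. Thus $\beta$ vanishes within $Rh$ of every grid point in $T$, and the endpoint tests can be omitted.

For the interior tests on a progression, use the family
$$\mathcal A'=\Big\{\{t:t\in\textstyle\bigcup_{j\in A}I_j\}:A\in\mathcal A\Big\}.$$
Each $I_j$ contains at most $w=n^{o(1)}$ points of the progression. A list from $\mathcal A'$ with $m$ private elements per set comes from a list in $\mathcal A$ with at least $\lceil m/w\rceil$ private elements per set. Hence
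$$\mu_J(\mathcal A')\le\mu_J(\mathcal A)+\sqrt{2\log w}=\{1+o(1)\}\mu_J(\mathcal A).$$
Also $|\mathcal A'|\le|\mathcal A|$. By Theorem 2(i), with probability tending to one uniformly, all grid points of $T$ are retained and no strong point is. The result follows from (4.8). □

**Proof of Theorem 3, Part (ii):** Let $\delta=\epsilon/3$ and $\mu=(1-2\delta)\mu_J(\mathcal A)$. Take $\psi$ from Lemma 3(a), and let $t_j$ be the midpoint of $I_j$. For $S\subseteq\{1,\dots,k\}$, put
$$\beta_S=\beta_\emptyset+\sum_{j\in S}g_j,\qquad\beta_\emptyset=0,\qquad g_j=Lh^r\psi\{(\cdot-t_j)/h\}.\tag{4.10}$$
For large $n$, $g_j$ is supported at distance less than $1/(4k)$ from $t_j$. Thus $(\beta_S,\bigcup_{j\in A}I_j)\in\mathcal G$ for every admissible $A$ disjoint from $S$. For $j\in S$,
$$\beta_S(t_j)>(1-\delta)\bar\rho\ge(1-\epsilon)\rho_n(\mu_J(\mathcal A)).$$

Let $Z_{ij}=\langle X_i,g_j\rangle$ and $\mu_*=(1+\delta)\mu$. The $t_j$ form a $D$-progression with $D=1/(kh)\to\infty$, and $k\le n^{1/5}$. Lemma 4, (4.6), and (4.7) give $Z^TZ\le\sigma^2\mu_*^2I_k$ with probability tending to one.

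Given $y\sim N(\mu_*1_S,I_k)$, generate the predictors independently of $y$. On the event just described, put
$$Y=(\langle X_i,\beta_\emptyset\rangle)_{i\le n}+\mu_*^{-1}Zy+\zeta,\qquad\zeta\sim N(0,\sigma^2I_n-\mu_*^{-2}ZZ^T),\tag{4.11}$$
with $\zeta$ conditionally independent of $y$. Uniformly in $S$, the resulting data are at total variation distance $o(1)$ from model (1.1) with coefficient $\beta_S$.

Any $\hat{\mathcal T}$ therefore gives an estimator $\hat A=\{j:t_j\in\hat{\mathcal T}\}$ in model (2.3), and (1.2) implies $A\subseteq\hat A\subseteq S^c$. Since $\mu_*\le(1-\delta)\mu_J(\mathcal A)$, Lemma 2 gives the assertion. □

**Proof of Theorem 1, Part (ii):** Let $\delta=\epsilon/3$, $\mu=(1-2\delta)\mu_n$, $k=\lfloor N/\log n\rfloor$, and $J_0=\min(J,k)$. Replacing $(N,J^*)$ by $(k,J_0)$ changes each term of (2.2) by $o(\sqrt{\log n})$. We split the values of $n$ according to which term is larger.

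When the first term is larger, use (4.10) and (4.11) with the family of discrete intervals and $T=\bigcup_{j\in A}I_j$. Take $M=\lfloor k/m\rfloor$ disjoint intervals of length $m=\lfloor\sqrt{k/J_0}\rfloor$. Then $M\ge J_0$, and both $M$ and $mJ_0$ are at least $\sqrt{kJ_0}/2$. Since $\mu_*\le(1-\delta)\mu_n$, Lemma 2 applies with the bound $o(1)$.

When the second term is at least as large, let $P$ be the polynomial that agrees with $\psi$ near zero, and put
$$\phi=-\psi+P\chi(\cdot/R_1).$$
The $r$th derivative of $P\chi(\cdot/R_1)$ is $O(1/R_1)$ and vanishes on $[-R_1,R_1]$. Fix $R_1$ so large that this derivative is bounded by one and $[-R_1,R_1]$ contains the support of $\psi$. Then $\phi$ and $\phi+2\psi$ are compactly supported, both have $r$th derivative bounded by one, and $\phi$ vanishes near zero. In (4.10), now take
$$\beta_\emptyset=L(h')^r\sum_{j=1}^k\phi\{(\cdot-t_j)/h'\},\qquad g_j=2L(h')^r\psi\{(\cdot-t_j)/h'\}.$$
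For large $n$, terms with different $j$ have disjoint supports, so $\beta_S\in\mathcal H$. If $j\notin S$, then $\beta_S$ vanishes on a small closed interval centered at $t_j$. If $j\in S$, then $\beta_S(t_j)>(1-\delta)\bar\rho$ by (4.7).

Let $T$ be the union of these small intervals over $j\in A$, where $|A|\le J$ and $A\cap S=\emptyset$. By (4.7), the reduction (4.11) is valid with
$$\mu_*=(1+\delta)\mu'\le(1-\delta)\big(\sqrt{2\log N}+\sqrt{2\log J^*}\big).$$
Lemma 2 applies to the singletons, with $m=1$ and $M=k$, and again gives the bound $o(1)$.

In both cases, for each estimator we obtain a function $\beta_S$ and a union $T$ of at most $J$ closed intervals of positive length on which it vanishes. They satisfy $\beta_S(t_j)>\rho=(1-\epsilon)\rho_n(\mu_n)$ for $j\in S$, and
$$P_{\beta_S}\{T\subseteq\hat{\mathcal T},\ t_j\notin\hat{\mathcal T}\text{ for all }j\in S\}=o(1),\tag{4.12}$$
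uniformly over estimators.

It remains to make $T$ the entire null region. Choose a smooth $g\in\mathcal H$ that vanishes on $T$ and is positive elsewhere in $[0,1]$. For $\eta\in(0,1)$, put $\beta^\eta=(1-\eta)\beta_S+\eta g\in\mathcal H$. Outside $T$, the zero sets of the $\beta^\eta$ are pairwise disjoint, so only countably many of them contain an interval. For every other $\eta$, we have $\mathcal T(\beta^\eta)=T$ and $\beta^\eta\in\mathcal H_J$.

Let $\eta\to0$ through these values with $n$ fixed. The inequalities $\beta^\eta(t_j)>\rho$, $j\in S$, eventually hold. The Kullback–Leibler divergence between the two laws of the data is $nQ(\beta^\eta-\beta_S)/(2\sigma^2)$, which tends to zero. Hence the infimum in Part (ii) is at most the probability in (4.12). This establishes Theorem 1. □
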